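# Minimax Significant Rankability Testing on Arbitrary Comparison Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise comparisons are often too sparse for dense-graph theory to say when a latent ranking can be detected. Luo and Liu (2026) introduced SigRank, a sign-randomization test of Hodge projection energy. They proved consistency when the number of edges $m$ far exceeds the number of objects $n$ and the signal energy has order $m$. We determine the smallest detectable energy on every connected weighted graph, up to constants depending only on the error probabilities. It is the solution of $\Psi^2=\sum_e\min(r_e,\Psi)$, where $r_e$ is the weight of edge $e$ times the effective resistance between its endpoints after $e$ is deleted. A leave-out version of SigRank attains this boundary, is valid in finite samples, and needs only second moments. No test improves on it, even for binary comparisons. With equal weights, $\Psi$ has order $n^{1/2}$ on every 3-edge-connected graph, but order $n$ on a cycle. Over 3-edge-connected graphs, the original statistic needs energy $n^{3/4}$ in the worst case. We also obtain its exact limiting power for binary comparisons.

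*Keywords: Pairwise ranking, Minimax hypothesis test, Hodge decomposition, Effective resistance*

## 1 Introduction

In tournaments, preference surveys and evaluations of AI systems, each object may be compared with only a few others. Scores can be fitted to any connected set of comparisons, so a fitted order is not itself evidence of ranking structure. We ask how strong the score differences must be, on a given comparison graph, before they can be distinguished from random directions.

Luo and Liu (2026) formulate this question without a response link. Their null makes the edge signs independent and fair given the magnitudes. Their test, SigRank, rejects when the projection of the observed flow onto score differences is unusually large. Write $S$ for the weighted energy of the true score differences. Their power theorem (Theorem 3.2) assumes $m/n\to\infty$ and $S\asymp m$, together with boundedness conditions. It excludes all graphs of bounded average degree, and it comes with no lower bound.

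Several neighboring problems have known thresholds. With known Gaussian noise, a signal in a $d$-dimensional subspace is detectable at energy $\sqrt d$ (Baraud 2002; Ingster and Suslina 2003). Kunisky et al. (2024) show that a planted order in a complete tournament becomes detectable at bias $n^{-3/4}$, which is total energy $\sqrt n$. Dobriban (2022) studies consistency of randomization tests. Guo and Toulis (2023) prove their minimax optimality for Gaussian regression designs whose dimension is below the square root of the sample size. Lack-of-fit tests (Makur and Singh 2025; Singh and Davidov 2026) address a different question, because they take a ranking model as the null.

The closest methodological work is the leave-out estimator of Kline et al. (2020), which Anatolyev and Sølvsten (2023) use to test many restrictions under heteroskedasticity. Our statistic builds on this estimator. Its asymptotic theory in Kline et al. keeps all leverages bounded away from one. Sparse comparison graphs can violate that condition on many edges, and these edges can determine the detection boundary.

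The geometric foundation is the HodgeRank projection of Jiang et al. (2011), whose leverages are weighted effective resistances. We bound these resistances by combining the three-cotree argument of Jaeger (1979) with the Rademacher contraction principle (Ledoux and Talagrand 1991). The same resistances enter the tau invariant of a metrized graph (Cinkir 2012), whose uniform positivity was proved by Wang (2026). Our resistance bound is related to that subject, but we prove it directly and make no claim about the invariant.

Our main contribution is a pair of matching finite-sample bounds that hold separately on every weighted graph, with no condition on density or leverage. The table compares the guarantees. Its last two rows assume equal weights.

| Test | Graphs | Sufficient energy | Sharpness |
|---|---|---|---|
| SigRank (Luo and Liu) | $m/n\to\infty$ | $S\asymp m$ | no lower bound |
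| Leave-out SigRank | all connected | $S\gg\Psi$ | optimal among all tests, on each graph |
| Leave-out SigRank | 3-edge-connected | $S\gg n^{1/2}$ | optimal among all tests, on each graph |
| SigRank | 3-edge-connected | $S\gg n^{3/4}$ | sharp for this test over the class |

Section 2 constructs the test and gives examples. Section 3 states its statistical properties, and Section 4 discusses their scope. All proofs are in Supplementary Sections S1 and S2.

## 2 Leave-out SigRank

Informally, we test the following hypotheses.

- $H_0$: Given the graph, weights and magnitudes, the directions are independent fair coin flips.
- $H_1$: The comparisons are independent, and their means are nonzero score differences.

### 2.1 Hodge projection and edge leverages

Let $G=(V,E)$ be a connected loopless multigraph with $n\ge2$ vertices and $m$ edges. Let $B$ be its oriented incidence matrix and $W=\operatorname{diag}(w_e)$ its matrix of positive weights. Both are treated as fixed. For an observed flow $y$, put $z=W^{1/2}y$. Let $\Pi$ be the orthogonal projection onto $\mathcal V=\operatorname{im}(W^{1/2}B)$, and put $M=I-\Pi$. Define
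$$
h_e=\Pi_{ee},\qquad r_e=\frac{h_e}{1-h_e}\in(0,\infty].
$$
Then $\sum_eh_e=n-1$.

Regard the weights as conductances, and let $R_G(e)$ be the effective resistance in $G$ between the endpoints of $e$. Standard network identities give $h_e=w_eR_G(e)$ and $r_e=w_eR_{G-e}(e)$. In particular, $r_e=\infty$ exactly when $e$ is a bridge. Rayleigh's principle states that lowering conductances, or deleting edges, cannot lower an effective resistance (Lyons and Peres 2016, Chapter 2).

**Proposition 2.1 (Detection scale).** *The equation*
$$
\Psi^2=\sum_{e\in E}\min(r_e,\Psi)\tag{1}
$$
*has a unique positive solution $\Psi=\Psi(G,W)$, and $\sqrt{n-1}\le\Psi<n$.*

### 2.2 Test statistics

The SigRank statistic is $\|\Pi z\|^2/\|z\|^2$. Its denominator is unchanged by sign reversals, so its test is that of $Q(z)=\|\Pi z\|^2$.

**Definition 2.2 (Leave-out SigRank statistic).** Put $\gamma_e=\min(r_e,\Psi)$ and $\Gamma=\operatorname{diag}(\gamma_e)$. Define
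$$
J=\Pi-\tfrac12(M\Gamma+\Gamma M),\qquad
Q^\star(z)=z^\top Jz+\frac{\|Jz\|^2}{\Psi}.\tag{2}
$$

The first term equals $\|\Pi z\|^2-\sum_e\gamma_ez_e(Mz)_e$. When every $\gamma_e=r_e$, it is the unbiased estimator of signal energy of Kline et al. (2020). We make two changes. The cap at $\Psi$ limits the influence of edges that are nearly bridges. The second term increases the mean in exactly those directions where the first term has large variance. Both changes depend only on $(G,W)$, so there is no tuning parameter.

### 2.3 Exact conditional randomization validity

Let $s$ be a vector of independent fair signs, independent of $z$, and let $\odot$ denote the entrywise product. The null is
$$
H_0:\quad z\overset{d}{=}s\odot z .
$$
Define
$$
p^\star=\mathbb P\{Q^\star(s\odot z)\ge Q^\star(z)\mid z\},
$$
and define the SigRank $p$-value $p$ in the same way from $Q$. The Monte Carlo version with $B_0$ independent sign vectors is
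$$
\frac{1+\#\{j:Q^\star(s^{(j)}\odot z)\ge Q^\star(z)\}}{B_0+1}.
$$
Under $H_0$, the observed flow and its replicates are exchangeable. Hence all these $p$-values are valid in finite samples (Hemerik and Goeman 2018). Throughout, we fix $\alpha\in(0,1)$ and reject when the $p$-value is at most $\alpha$.

### 2.4 Illustrative examples

Both examples have unit weights.

**Example 2.3 (Trees and cycles).** On a tree, every $r_e$ is infinite and $\Psi=n-1$. On a bouquet of $N$ cycles of length $\ell$ sharing one vertex, $r_e=\ell-1$ and $n-1=N(\ell-1)$. Hence
$$
\Psi=\sqrt{\ell(n-1)}.
$$
This has order $\sqrt n$ for a bouquet of triangles and order $n$ for a single cycle.

**Example 2.4 (A signal that SigRank misses).** Form a ring on the vertices $0,\dots,L$ by joining consecutive vertices with two parallel edges and adding one chord between $L$ and $0$. Glue $N$ such rings at vertex $0$, so that $n-1=NL$. Every cut of a ring crosses at least two links, at most one of which is single. The graph is therefore 3-edge-connected.

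Give vertex $i$ of each ring the score $i/L$. Let the comparisons be independent and $\pm1$-valued, with the score differences as means. The means have size $1$ on chords and $1/L$ elsewhere, so $S=N(1+2/L)$. Each chord has $r_e=L/2$.

Take $N=L^2$ and let $L\to\infty$, so that $S\sim n^{2/3}$. The results below show that the power of SigRank tends to $\alpha$, whereas that of leave-out SigRank tends to one.

## 3 Statistical properties

We work under the signal-plus-noise model
$$
z_e\ \text{independent},\qquad
\mu:=\mathbb Ez=W^{1/2}B\theta\in\mathcal V,\qquad
\max_e\mathbb Ez_e^2\le1,\tag{3}
$$
with signal energy $S=\|\mu\|^2$. The noise may be asymmetric and heteroskedastic. Both tests are scale invariant, so a moment bound $\sigma^2$ in place of $1$ simply replaces $S$ by $S/\sigma^2$.

For $\mu\in\mathcal V\cap[-1,1]^E$, let $P_\mu$ be the law of independent $\pm1$ variables with means $\mu_e$. These *binary laws* satisfy (3), and $P_0$ satisfies $H_0$.

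### 3.1 Consistency and the minimax boundary

**Theorem 3.1 (Power on every graph).** *For every $(G,W)$ and every law satisfying (3) with $S>0$,*
$$
\mathbb P(p^\star>\alpha)\le\frac{240\,\Psi}{\sqrt\alpha\,S}.
$$
*The same bound holds for the Monte Carlo $p$-value whenever $B_0+1\ge1/\alpha$.*

**Theorem 3.2 (Matching lower bound).** *For every $\eta>0$ there is $c_\eta>0$, depending only on $\eta$, with the following property. For every $(G,W)$ and every possibly randomized test with level $\alpha$ under $P_0$, there is a binary law $P_\mu$ with $S\ge c_\eta\Psi$ at which the power is at most $\alpha+\eta$.*

Fix $\beta\in(0,1-\alpha)$. Let $\rho^*(G,W)$ be the infimum of those $\rho$ for which some level-$\alpha$ test of $H_0$ has power at least $1-\beta$ throughout (3) with $S\ge\rho$. The two theorems give
$$
c(\alpha,\beta)\,\Psi\ \le\ \rho^*(G,W)\ \le\ \frac{240}{\beta\sqrt\alpha}\,\Psi ,
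$$
with $c(\alpha,\beta)>0$ independent of the graph and weights.

Model (3) covers the power theorem of Luo and Liu after a bounded rescaling. They assume bounded noise variances and $\max_ez_e^2=O_p(1)$. At an edge maximizing $|\mu_e|$, these conditions give $|\mu_e|\le|z_e|+|z_e-\mu_e|=O_p(1)$, so the second moments are bounded. Since $\Psi<n$, their regime $S\asymp m\gg n$ lies above the boundary on every graph.

### 3.2 Edge connectivity

Call two non-bridge edges *in series* if they lie on exactly the same cycles. Let $b$ be the number of bridges and $\ell$ the size of the largest series class, with $\ell=0$ for a tree. Put $\omega=\max_ew_e/\min_ew_e$.

**Theorem 3.3 (Connectivity bound).** *For every $(G,W)$,*
$$
\sum_{e:\,r_e<\infty}r_e\le18\,\omega\ell\,(n-1),
\qquad
\max\{b,\sqrt{n-1}\}\le\Psi\le b+\sqrt{18\,\omega\ell\,(n-1)}.
$$
*In particular, every 3-edge-connected graph with equal weights has*
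$$
\sqrt{n-1}\le\Psi\le\sqrt{18(n-1)}.
$$

Thus any 3-edge-connected cubic graph has the same energy boundary, up to constants, as the complete graph. No expansion or spectral gap is needed. Individual values of $r_e$ can still have order $n$, as in Example 2.4 with $N=1$. Example 2.3 shows that the dependence on $\ell$ is sharp and that connectivity three cannot be lowered to two.

### 3.3 Asymptotics of the original test

The original statistic responds to a discounted energy. Define
$$
S_\circ=\sum_e(1-h_e)\mu_e^2,\qquad \kappa=\sum_eh_e(1-h_e)\le n-1 .
$$
Let $\Phi$ be the standard normal distribution function and $\zeta_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.4 (Power of SigRank).**

(i) *Under (3), if $S_\circ>0$, then*
$$
\mathbb P(p>\alpha)\le\frac{16}{S_\circ}+\frac{24\kappa}{\alpha S_\circ^2}.
$$

(ii) *If $\kappa\to\infty$, then uniformly over binary laws,*
$$
P_\mu(p\le\alpha)=\Phi\left(\frac{S_\circ}{\sqrt{2\kappa}}-\zeta_\alpha\right)+o(1).
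$$

(iii) *Suppose that $n\to\infty$ and $\liminf\kappa/n>0$, and fix $\tau\ge0$. Every sequence of tests $\psi$ with level $\alpha$ under $P_0$ satisfies*
$$
\limsup\ \inf_{\mu:\,S_\circ\ge\tau\sqrt{2\kappa}}\mathbb E_{P_\mu}\psi\le\Phi(\tau-\zeta_\alpha).
$$

**Corollary 3.5.** *On 3-edge-connected graphs with equal weights, $\kappa\ge(n-1)/18$. Under (3), the power of SigRank on these graphs tends to one whenever $S/n^{3/4}\to\infty$. In Example 2.4, it tends to $\alpha$ whenever $L\to\infty$ and $S/n^{3/4}\to0$.*

Since $S_\circ\ge S-(n-1)$, part (i) recovers the dense-graph theorem for the original test. Parts (ii) and (iii) show that, for binary comparisons on 3-edge-connected graphs, SigRank is asymptotically minimax for $S_\circ$, including the constant. The discount $1-h_e$ can nevertheless hide most of $S$. Definition 2.2 removes this loss.

## 4 Discussion

The single number $\Psi$ determines the order of the detectable energy under the sign null. It can be computed from the design before any outcome is observed. For comparable weights, removing all cuts of one or two edges is enough to reach the best possible order, $\sqrt n$.

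Some bound on individual signals, such as that in (3), is unavoidable. Suppose that $\mu$ is supported on a cut of $k$ edges and the noise is symmetric. The law of $z$ then has density at most $2^k$ with respect to that of $s\odot z$. Every level-$\alpha$ test therefore has power at most $2^k\alpha$, however large $S$ is.

As in Luo and Liu's power theorem, our alternatives have means that are score differences. Nonlinear links, including Bradley–Terry, generally give means outside $\mathcal V$, and we do not determine their boundary. The constants in Theorems 3.1–3.3 are not optimized, and we report no numerical study.

## Supplementary material

### S1 Proofs for Section 2

We repeatedly use
$$
\sum_e\gamma_e=\Psi^2,\qquad \gamma_e(1-h_e)\le h_e\le1,\qquad \sum_e\gamma_e^2(1-h_e)\le\Psi^2.\tag{4}
$$
The first two relations follow from the definitions, and together they imply the third.

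**Proof of Proposition 2.1.** The function $g(x)=\sum_e\min(r_e/x,1)$ is continuous and nonincreasing, with $g(0+)=m$. Hence $g(x)=x$ has a unique positive solution. Since $g(1)\ge\sum_eh_e\ge1$, this solution is at least one. Thus $\gamma_e\ge h_e$, and $\Psi^2\ge n-1$.

Also $\gamma_e=\gamma_eh_e+\gamma_e(1-h_e)\le(\Psi+1)h_e$. Summing gives $\Psi^2\le(\Psi+1)(n-1)$, which implies $\Psi<n$. ∎

### S2 Proofs for Section 3

#### S2.1 The upper bound

**Lemma S2.1.** *Let $K$ be symmetric, and put $A=K-\operatorname{diag}(K)$. Assume (3) and $\nu:=\mu^\top A\mu>0$. The randomization test based on $z^\top Kz$ fails to reject with probability at most*
$$
\frac{16\|A\mu\|^2}{\nu^2}+\frac{24\|A\|_F^2}{\alpha\nu^2}.
$$
*This holds for the exact test, and for the Monte Carlo test when $B_0+1\ge1/\alpha$.*

*Proof.* The diagonal contribution is unchanged by sign reversals, so we may use $U(z)=z^\top Az$. With $\xi=z-\mu$,
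$$
U(z)=\nu+2\xi^\top A\mu+\xi^\top A\xi .\tag{5}
$$
Since $A$ has zero diagonal, the last two terms are centered and uncorrelated. Therefore
$$
\operatorname{Var}U(z)\le4\|A\mu\|^2+2\|A\|_F^2,
\qquad
\mathbb E\,U(s\odot z)^2=2\sum_{e\ne f}A_{ef}^2\,\mathbb Ez_e^2\,\mathbb Ez_f^2\le2\|A\|_F^2 .
$$
Chebyshev's inequality gives
$$
\mathbb P\{U(z)<\nu/2\}\le\frac{16\|A\mu\|^2+8\|A\|_F^2}{\nu^2},
\qquad
\pi:=\mathbb P\{U(s\odot z)\ge\nu/2\}\le\frac{8\|A\|_F^2}{\nu^2}.
$$

Suppose that $U(z)\ge\nu/2$. The exact test can fail to reject only if $\mathbb P\{U(s\odot z)\ge\nu/2\mid z\}>\alpha$. By Markov's inequality, this has probability at most $\pi/\alpha$. The Monte Carlo test can fail only if at least $\lfloor\alpha(B_0+1)\rfloor\ge\alpha B_0/2$ replicates reach $\nu/2$. This has probability at most $2\pi/\alpha$. Adding the bounds proves the lemma. ∎

**Proof of Theorem 3.1.** We apply the lemma to $K=J+J^2/\Psi$.

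Since $\Pi M=0$, the two terms of $J$ in (2) are orthogonal in the Frobenius inner product. By (4) and Proposition 2.1,
$$
\|J\|_F^2\le(n-1)+\|M\Gamma\|_F^2=(n-1)+\sum_e\gamma_e^2(1-h_e)\le2\Psi^2 .
$$
The entry $J_{ee}=h_e-\gamma_e(1-h_e)$ lies in $[0,1]$ and vanishes unless $r_e>\Psi$. By (1), at most $\Psi$ edges have $r_e>\Psi$. Consequently $K$ has nonnegative diagonal, and
$$
\operatorname{tr}K\le3\Psi,\qquad
\|A\|_F^2\le\|K\|_F^2\le(\sqrt2+2)^2\Psi^2\le12\Psi^2 .
$$

Since $M\mu=0$, we have $\mu^\top J\mu=S$. Put $x=\|J\mu\|^2/\Psi$. Using $|\mu_e|\le1$ and $\|J\|_{\mathrm{op}}\le\sqrt2\,\Psi$, we obtain
$$
\nu\ge S+x-3\Psi,\qquad
\|A\mu\|\le(1+\sqrt2)\|J\mu\|+3\Psi .
$$
In particular, $\|A\mu\|^2\le12\Psi x+18\Psi^2$.

The claim is trivial unless $S\ge240\Psi/\sqrt\alpha$. In that case $\nu\ge(S+x)/2$. Since $x/(S+x)^2\le1/(4S)$, Lemma S2.1 bounds the error probability by
$$
\frac{192\Psi}{S}+\frac{2304\Psi^2}{\alpha S^2}
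\le\frac{192\Psi}{S}+\frac{48\Psi}{\sqrt\alpha\,S}
\le\frac{240\Psi}{\sqrt\alpha\,S}.\qquad∎
$$

#### S2.2 The lower bound

We use the second-moment method (Ingster and Suslina 2003). Let $\mu$ be a random element of $\mathcal V$, and let $\mathcal G$ be an event on which $\|\mu\|_\infty\le1$. Let $\mathcal L$ be the density, with respect to $P_0$, of the mixture of the laws $P_\mu$ conditional on $\mathcal G$. Primes denote an independent copy, and $\mathbb E_0$ denotes expectation under $P_0$. Then
$$
\mathbb E_0\mathcal L^2=\frac{\mathbb E\left[\mathbf 1_{\mathcal G\cap\mathcal G'}\prod_e(1+\mu_e\mu_e')\right]}{\mathbb P(\mathcal G)^2}.\tag{6}
$$
A level-$\alpha$ test has average power at most $\alpha+(\mathbb E_0\mathcal L^2-1)^{1/2}$ under this mixture.

**Proof of Theorem 3.2.** Fix a small $\delta\in(0,1/4]$. We construct a mixture with $S\ge\delta^2\Psi$ on $\mathcal G$, for which (6) tends to one as $\delta\to0$, uniformly in $(G,W)$. This proves the theorem. Below, $\epsilon$ is a vector of independent fair signs. We use $\mathbb E\langle a,\epsilon\rangle^4\le3\|a\|^4$.

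*Case 1: $\Psi\le\sqrt{n-1}/\delta$.* Take an orthonormal basis $f_1,\dots,f_{n-1}$ of $\mathcal V$. Put $t=\delta/\sqrt{n-1}$ and $\mu=\sqrt t\sum_j\epsilon_jf_j$. Then $S=\delta\sqrt{n-1}\ge\delta^2\Psi$.

For $\mathcal G=\{\|\mu\|_\infty\le1\}$,
$$
\mathbb P(\mathcal G^c)\le\sum_e\mathbb E\mu_e^4\le3t^2\sum_eh_e^2\le3\delta^2 .
$$
The numerator of (6) is at most $\mathbb Ee^{\langle\mu,\mu'\rangle}=(\cosh t)^{n-1}\le e^{\delta^2/2}$. This settles the first case.

*Case 2: $\Psi>\sqrt{n-1}/\delta$.* Put
$$
\lambda_e=\frac{\delta\gamma_e}{\Psi},\qquad
\Lambda=\operatorname{diag}(\lambda_e),\qquad
v=\Lambda^{1/2}\epsilon,\qquad u=Mv,\qquad \mu=v-u=\Pi v .
$$
Independent signs with random means $v$ would have exactly the law $P_0$. We show that projecting $v$ onto $\mathcal V$ changes this law only slightly.

By (4),
$$
\lambda_e\le\delta,\qquad \|v\|^2=\delta\Psi,\qquad
\|M\Lambda M\|_F^2\le\|M\Lambda\|_F^2=\sum_e\lambda_e^2(1-h_e)\le\delta^2 .
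$$
Define $Y=\sum_e\lambda_eu_e^2$ and $Z=\sum_e\lambda_eu_ev_e$, and let
$$
\mathcal G=\{\|u\|_\infty\le\tfrac12,\ \ \|u\|^2\le\delta\Psi/2,\ \ Y\le\delta,\ \ Z\le\delta\}.
$$
On $\mathcal G$ we have $\|\mu\|_\infty\le1$ and $S=\|v\|^2-\|u\|^2\ge\delta\Psi/2\ge\delta^2\Psi$.

We bound the probability that each of the four conditions fails.

1. Since $\sum_e\mathbb Eu_e^4\le3\sum_e(M\Lambda M)_{ee}^2\le3\delta^2$, the first fails with probability at most $48\delta^2$.
2. By (4), $\mathbb E\|u\|^2=\sum_e\lambda_e(1-h_e)\le\delta(n-1)/\Psi$. The second fails with probability at most $2(n-1)/\Psi^2\le2\delta^2$.
3. Since $\mathbb EY=\sum_{e,f}\lambda_e\lambda_fM_{ef}^2=\|M\Lambda M\|_F^2\le\delta^2$, the third fails with probability at most $\delta$.
4. The form $Z=\epsilon^\top\Lambda^{3/2}M\Lambda^{1/2}\epsilon$ has mean $\sum_e\lambda_e^2(1-h_e)\in[0,\delta^2]$. Its variance is at most $2\sum_{e,f}\lambda_e^3\lambda_fM_{ef}^2\le2\delta^4$. The fourth fails with probability at most $3\delta^2$.

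Hence $\mathbb P(\mathcal G^c)\le\delta+53\delta^2$.

Put $q_e=1+v_ev_e'\ge3/4$. Then
$$
1+\mu_e\mu_e'=q_e(1+X_e),\qquad
X_e=\frac{u_eu_e'-u_ev_e'-u_e'v_e}{q_e}.
$$
On $\mathcal G\cap\mathcal G'$ these factors are nonnegative, so $0\le1+X_e\le e^{X_e}$. Let $\widetilde{\mathbb E}$ denote expectation after reweighting the law of $(\epsilon,\epsilon')$ by the probability density $\prod_eq_e$. The numerator of (6) is at most
$$
\widetilde{\mathbb E}\left[\mathbf 1_{\mathcal G\cap\mathcal G'}\exp\Big(\sum_eX_e\Big)\right].\tag{7}
$$
Under the new law, the pairs $(\epsilon_e,\epsilon_e')$ remain independent across edges, and
$$
\widetilde{\mathbb E}(v_e'\mid\epsilon)=\lambda_ev_e,\qquad
\widetilde{\mathbb E}(v_e'/q_e\mid\epsilon)=0 .\tag{8}
$$
The same identities hold with the two copies exchanged.

Now $|1/q_e-1|\le\frac43\lambda_e$. Also $\langle u,u'\rangle=\langle u,v'\rangle$, because $M$ is an orthogonal projection. Therefore
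$$
\sum_eX_e\le Z+\tfrac23(Y+Y')+\Xi_1+\Xi_2,
$$
where
$$
\Xi_1=\sum_eu_e\left(v_e'-\lambda_ev_e-\frac{v_e'}{q_e}\right),\qquad
\Xi_2=-\sum_eu_e'\,\frac{v_e}{q_e}.
$$

Given $\epsilon$, the bracketed variables in $\Xi_1$ are independent. They are centered by (8) and bounded in absolute value by $3\sqrt{\lambda_e}$. Hoeffding's lemma gives $\widetilde{\mathbb E}(e^{2\Xi_1}\mid\epsilon)\le e^{18Y}$. In the same way, $\widetilde{\mathbb E}(e^{2\Xi_2}\mid\epsilon')\le e^{18Y'}$.

The event $\mathcal G$ depends only on $\epsilon$, and $\mathcal G'$ only on $\epsilon'$. By the Cauchy–Schwarz inequality, (7) is at most $e^{7\delta/3}e^{18\delta}\le e^{21\delta}$. Thus, for small $\delta$,
$$
\mathbb E_0\mathcal L^2\le e^{21\delta}(1-\delta-53\delta^2)^{-2},
$$
which tends to one as $\delta\to0$. ∎

#### S2.3 The connectivity bound

**Lemma S2.2.** *Suppose that all weights equal one and $G-F$ is connected, where $F\subseteq E$. Then*
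$$
\sum_{e\in F}(1+r_e)\le4(n-1+|F|).
$$

*Proof.* Choose a spanning tree $\mathcal T$ of $G-F$. By Rayleigh's principle, deleting the edges outside $\mathcal T\cup F$ cannot decrease $r_e$ for $e\in F$. We may therefore assume that $E=\mathcal T\cup F$, so that $m=n-1+|F|$. Put $a_e=1+r_e=1/M_{ee}<\infty$ for $e\in F$, and $a_e=0$ otherwise.

Let $\mathcal C$ be the set of $\phi\in\{-1,0,1\}^E$ with $B^\top\phi=0$. Each such circulation satisfies $M\phi=\phi$ and $\|\phi\|^2\le m$.

For $F'\subseteq F$, take the symmetric difference of the fundamental cycles of the edges of $F'$. This subgraph has even degrees and meets $F$ exactly in $F'$. Decompose it into cycles and orient each cycle. The result is some $\phi\in\mathcal C$ with $|\phi_e|=\mathbf 1\{e\in F'\}$ for $e\in F$. Hence, for independent fair signs $\epsilon_e$,
$$
\mathbb E\max_{\phi\in\mathcal C}\sum_ea_e\epsilon_e|\phi_e|=\frac12\sum_ea_e .\tag{9}
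$$

The contraction principle removes the absolute values, one edge at a time. Indeed, fix all signs except $\epsilon_e$, and let $f(\phi)$ collect the other terms. Then
$$
\begin{aligned}
\mathbb E_{\epsilon_e}\max_\phi\{f(\phi)+a_e\epsilon_e|\phi_e|\}
&=\tfrac12\max_{\phi,\phi'}\{f(\phi)+f(\phi')+a_e(|\phi_e|-|\phi_e'|)\}\\
&\le\tfrac12\max_{\phi,\phi'}\{f(\phi)+f(\phi')+a_e|\phi_e-\phi_e'|\}\\
&=\mathbb E_{\epsilon_e}\max_\phi\{f(\phi)+a_e\epsilon_e\phi_e\}.
\end{aligned}
$$
The last step uses the symmetry between $\phi$ and $\phi'$.

Applying this to (9) gives
$$
\frac12\sum_ea_e
\le\mathbb E\max_{\phi\in\mathcal C}\langle M(a\odot\epsilon),\phi\rangle
\le\sqrt m\,\Big(\sum_ea_e^2M_{ee}\Big)^{1/2}
=\Big(m\sum_ea_e\Big)^{1/2}.
$$
Thus $\sum_ea_e\le4m$. ∎

**Proof of Theorem 3.3.** By Rayleigh's principle, each $r_e$ is at most $\omega$ times its value under unit weights. It therefore suffices to prove the first inequality for unit weights.

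Two distinct non-bridge edges $e,f$ are in series if and only if $\{e,f\}$ is a cut. In one direction, every cycle crosses a cut an even number of times. In the other, if $e$ and $f$ are in series, then $f$ is a bridge of $G-e$ but not of $G$, so $\{e,f\}$ is a cut.

The signed indicator of such a cut belongs to $\mathcal V$, so columns $e$ and $f$ of $M$ agree up to sign. Hence $r_e$ is constant on each series class. Let $E_0$ contain one edge from each class. We must show that $\sum_{e\in E_0}r_e\le18(n-1)$.

Contract all edges outside $E_0$ to obtain $G_0$. The cuts of $G_0$ are the cuts of $G$ contained in $E_0$, so each has at least three edges. We now follow Jaeger (1979). Every $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees (Nash-Williams 1961; Tutte 1961). Doubling each edge of $G_0$ therefore yields three such trees, taken to be empty if $G_0$ has one vertex. Each edge of $G_0$ has only two copies, so at least one tree avoids it. Thus $E_0$ has a partition $F_1,F_2,F_3$ for which every $G_0-F_i$, and hence every $G-F_i$, is connected.

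Let $H=\{e\in E_0:h_e>1/2\}$. Applying Lemma S2.2 to the three sets $F_i\cap H$ gives
$$
\sum_{e\in H}r_e\le12(n-1)+3|H|\le12(n-1)+6\sum_{e\in H}h_e .
$$
On $E_0\setminus H$ we have $r_e\le2h_e$. Since $\sum_eh_e=n-1$, the total over $E_0$ is at most $18(n-1)$.

For general weights, (1) now yields
$$
b\Psi\le\Psi^2\le b\Psi+18\,\omega\ell\,(n-1).
$$
Together with Proposition 2.1, this gives the bounds on $\Psi$. A 3-edge-connected graph has $b=0$ and $\ell=1$. ∎

#### S2.4 The original statistic

**Proof of Theorem 3.4.** Put $A=\Pi-\operatorname{diag}(\Pi)$. Then
$$
\sum_fA_{ef}^2=h_e(1-h_e),\qquad \|A\|_F^2=\kappa,\qquad \|A\|_{\mathrm{op}}\le1 .
$$
For $\mu\in\mathcal V$ we have $(A\mu)_e=(1-h_e)\mu_e$. Hence $\mu^\top A\mu=S_\circ$ and $\|A\mu\|^2\le S_\circ$. Part (i) follows from Lemma S2.1.

*Part (ii).* By passing to subsequences, it suffices to treat sequences with $S_\circ/\sqrt{2\kappa}\to\tau\in[0,\infty]$. Part (i) handles $\tau=\infty$, so assume that $\tau$ is finite.

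For symmetric zero-diagonal matrices with $\|A\|_{\mathrm{op}}/\|A\|_F\to0$, the central limit theorem for quadratic forms gives $s^\top As/(\sqrt2\|A\|_F)\Rightarrow N(0,1)$ (de Jong 1987; Luo and Liu 2026, Theorem 3.3). It applies here because $\kappa\to\infty$.

Couple $z_e$ with a fair sign $s_e$, independently across edges, so that $\mathbb P(z_e\ne s_e)=|\mu_e|/2$. With $\xi=z-\mu$, we have $\mathbb E(\xi_e-s_e)^2\le2|\mu_e|$ and $\mathbb E(\xi_e+s_e)^2\le4$. Expand $(\xi-s)^\top A(\xi+s)$ and use independence and the Cauchy–Schwarz inequality. This gives
$$
\begin{aligned}
\mathbb E(\xi^\top A\xi-s^\top As)^2
&\le2\sum_{e\ne f}A_{ef}^2\,\mathbb E(\xi_e-s_e)^2\,\mathbb E(\xi_f+s_f)^2\\
&\le16\sum_e|\mu_e|h_e(1-h_e)\le16\sqrt{S_\circ\kappa}=o(\kappa).
\end{aligned}
$$
The linear term in (5) has variance at most $4S_\circ=o(\kappa)$. Therefore
$$
\bar U:=\frac{z^\top Az}{\sqrt{2\kappa}}\Rightarrow N(\tau,1).\tag{10}
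$$
For binary data, the randomization law of $\bar U$ is its law under $P_0$. Its distribution function converges uniformly to $\Phi$. Combining this with (10) proves (ii).

*Part (iii).* Fix $\tau'>\tau$, and put $t=\tau'\sqrt{2/\kappa}=O(n^{-1/2})$. Draw $\mu\sim N(0,t\Pi)$. Then
$$
\mathbb ES_\circ=\tau'\sqrt{2\kappa},\qquad
\operatorname{Var}S_\circ\le2t^2n=O(1),\qquad
\mathbb E\sum_e\mu_e^6\le15t^3n\to0 .
$$
Hence the event
$$
\mathcal G=\{\|\mu\|_\infty\le\tfrac12,\ \ |S_\circ/\sqrt{2\kappa}-\tau'|\le n^{-1/4}\}
$$
has probability tending to one. For large $n$, it implies $S_\circ\ge\tau\sqrt{2\kappa}$.

The sum $\sum_e\mu_e^2\mu_e'^2$ has mean $t^2\sum_eh_e^2$ and variance
$$
t^4\sum_{e,f}\{(h_eh_f+2\Pi_{ef}^2)^2-h_e^2h_f^2\}\le8t^4n\to0 .
$$
Also $\sum_e|\mu_e\mu_e'|^3\to0$ in probability, by the sixth-moment bound. Expanding the logarithm therefore gives
$$
\mathbf 1_{\mathcal G\cap\mathcal G'}\prod_e(1+\mu_e\mu_e')
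=\exp\Big\{\langle\mu,\mu'\rangle-\frac{t^2}2\sum_eh_e^2\Big\}\{1+o_p(1)\}.
$$
The left side and the exponential are both at most $e^{\langle\mu,\mu'\rangle}$. Moreover,
$$
\mathbb Ee^{j\langle\mu,\mu'\rangle}=(1-j^2t^2)^{-(n-1)/2}=O(1),\qquad j=1,2 .
$$
Uniform integrability and (6) now yield
$$
\mathbb E_0\mathcal L^2=e^{t^2\kappa/2}+o(1)=e^{\tau'^2}+o(1).
$$

Let $X\sim N(0,1)$, $f(x)=e^{\tau'x-\tau'^2/2}$ and $f_k=\min(f,k)$. Convergence (10) holds with mean $\tau'$ along every sequence of signals in $\mathcal G$, and hence under the mixture. Consequently
$$
\mathbb E_0\{\mathcal L-f_k(\bar U)\}^2\to
\Delta_k:=e^{\tau'^2}-2\,\mathbb Ef_k(X+\tau')+\mathbb Ef_k(X)^2 .
$$
By monotone convergence, $\Delta_k\to0$ as $k\to\infty$. For any sequence of level-$\alpha$ tests $\psi$,
$$
\begin{aligned}
\limsup\mathbb E_0(\mathcal L\psi)
&\le\alpha f(\zeta_\alpha)+\mathbb E\{f(X)-f(\zeta_\alpha)\}_++\sqrt{\Delta_k}\\
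&=\Phi(\tau'-\zeta_\alpha)+\sqrt{\Delta_k}.
\end{aligned}
$$
Let $k\to\infty$ and then $\tau'\downarrow\tau$. ∎

**Proof of Corollary 3.5.** The Cauchy–Schwarz inequality and Theorem 3.3 give
$$
(n-1)^2\le\kappa\sum_er_e\le18\kappa(n-1).
$$
Since $|\mu_e|\le1$, they also give
$$
S\le S_\circ+\sum_eh_e|\mu_e|
\le S_\circ+\Big(S_\circ\sum_er_e\Big)^{1/2}
\le S_\circ+\sqrt{18nS_\circ}.
$$
Thus $S/n^{3/4}\to\infty$ implies $S_\circ/\sqrt n\to\infty$, and Theorem 3.4(i) applies.

In Example 2.4, each chord has $1-h_e=2/(L+2)$. Hence
$$
S_\circ\le N\Big(\frac2{L+2}+\frac2L\Big)\le\frac{4N}L,\qquad \kappa\ge\frac{NL}{18}.
$$
It follows that $S_\circ^2/\kappa=O(N/L^3)=O(S^4/n^3)$. This tends to zero when $S/n^{3/4}\to0$, and Theorem 3.4(ii) gives limiting power $\alpha$. ∎
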